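# How Many Values Does Responsibility Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ramírez Abarca's intentional epistemic act-utilitarian stit theory (IEAUST), one real-valued function on histories determines both the objective and the subjective obligations of agents, and through them the levels of blame and praise. I ask how many distinct values are needed to reproduce all these verdicts on a given finite frame. Consider frames with $n$ agents, at most $d$ successive moments of choice, and at most $N\ge 2$ mutually indistinguishable moments. In the worst case, the answer is $(2n+1)^{d-1}(\eta(N)+O(1))$, where the $O(1)$ is an absolute bound and $\eta$ is the inverse of the hyper-Ackermannian function $F_{\omega^\omega}$. Thus, no finite scale serves all frames, even with one agent who chooses once, but the required scale grows with $N$ more slowly than the inverse Ackermann function. It follows that the unboundedness in that case cannot be proved in $\mathrm{I}\Sigma_2$.

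## 1 Introduction

Utilitarian accounts of blame begin with numbers and end with verdicts. The numbers are hard to come by, and much of the information in them never reaches a verdict. It is therefore worth asking how little of it one can keep.

Imagine that you sit on a board reviewing a physician's decision. She could not tell which of two diseases her patient had. One drug cures only the first, another cures only the second, and a palliative cures neither. The board finds that the palliative was objectively the wrong treatment, but that it was permissible given what she knew. If permissibility means being undominated, the grades *good* and *bad* cannot support this finding. The palliative must be worse than a cure and better than a failed cure, so three grades are needed (compare Jackson's drug example [9] and Horty's gambling puzzles [8]).

Now let there be $N$ diseases. For each non-empty set of them, let there be a permissible treatment that fails on exactly that set. Three diseases require four grades, and one might expect each further disease to require another. In fact, four grades still suffice for six diseases. No number of grades suffices for all $N$, but the number of diseases that $k$ grades can handle outgrows every multiply recursive function of $k$.

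My aim is to settle this question for all finite frames of IEAUST, the logic of responsibility introduced in [11]. Such frames may have many agents, successive choices, indeterministic outcomes, and agents who do not know exactly which action they perform. The worst case turns out to be governed as follows:

- **Ignorance** among $N$ moments contributes a factor $\eta(N)+O(1)$, where $\eta$ is the inverse of $F_{\omega^\omega}$.
- **Each round of choice** after the first contributes a factor $2n+1$, where $n$ is the number of agents.
- **The numbers of actions and histories** do not enter the bound.

To my knowledge, the question has not been studied before. The closest results [10, 2] concern the formulas valid over two-valued frames, and I compare them with mine in the conclusion. The paper is arranged as follows.

- Section 2 explains what it means for a scale to reproduce verdicts.
- Section 3 recalls the semantics of IEAUST and defines the quantity to be measured.
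- Section 4 states the bounds, which are proved in Appendix A.

## 2 Verdicts and Scales

A mode of responsibility in [11] combines *categories* (causal, informational, motivational), their *forms* (active, passive), and a *deontic context*. Categories and forms concern what an agent did, knew, and intended. The deontic context records whether the agent ought to have seen to it that $\varphi$ both objectively and subjectively, only subjectively, only objectively, or in neither sense. These possibilities are Levels 1–4 of blameworthiness and praiseworthiness, and utilities enter the theory only through them.

By a *verdict* I mean the assignment of such a mode to an agent, a formula, and an index. A new value function *reproduces the verdicts* of an old one if exchanging the two changes no verdict, however the atomic propositions are interpreted. The facts of the case stay fixed. One may not add actions, duplicate moments, or alter what an agent knows.

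The difficulty is that one function has two jobs. It must pick out the objectively best actions at each moment. It must also grade the remaining actions so that no subjectively permissible one is dominated across indistinguishable moments. The *bi-valued* frames of [12, 11] assign these jobs to separate functions. Proposition 3.5 shows that, with a single round of choice, ignorance then has no effect on the scale.

## 3 A Measure of Scales

### 3.1 Syntax & Semantics

The language of IEAUST extends propositional logic with operators for historical necessity $\Box$, agency $[\alpha]$, knowledge $K_\alpha$, intention $I_\alpha$, objective obligation $\odot_\alpha$, and subjective obligation $\odot^{\mathcal S}_\alpha$. I recall the part of the semantics that is needed here.

**Definition 3.1 (Frames [11]).** A *frame* is a finite *kiobt*-frame
$$\mathcal F=\langle M,\sqsubset,Ags,\mathbf{Choice},\{\sim_\alpha\}_{\alpha\in Ags},\tau,V\rangle.$$

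- $M$ is a finite non-empty set of moments, strictly partially ordered by $\sqsubset$ without backward branching. Histories are maximal chains. $H$ is the set of histories, and $H_m$ is the set of those through $m$. An *index* is a pair $\langle m,h\rangle$ with $h\in H_m$.
- $Ags$ is a finite non-empty set of agents. $\mathbf{Choice}^m_\alpha$ partitions $H_m$ into $\alpha$'s *actions* at $m$. Histories sharing a moment later than $m$ lie in the same action $(\mathtt{NC})$. Each *profile*, consisting of one action at $m$ per agent, has a non-empty intersection $(\mathtt{IA})$, which I call its *cell*.
- $\sim_\alpha$ is an equivalence relation on indices. Indices at $m$ whose histories lie in the same action of $\alpha$ are related $(\mathtt{OAC})$. If some index at $m$ is related to an index at $m'$, then every index at $m$ is related to an index at $m'$ $(\mathtt{Unif\text{-}H})$.
- $\tau$ assigns the topologies of intention, and $V:H\to\mathbb R$ is the value function.

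The function $\tau$ plays no part in the arguments. In the frames that I construct, it assigns indiscrete topologies.

Write $m\sim_\alpha m'$ if some index at $m$ is related to one at $m'$. This is an equivalence relation on moments, and I call its classes $\alpha$'s *information classes*. An *option* of $\alpha$ is a $\sim_\alpha$-class of indices. By $(\mathtt{OAC})$ and $(\mathtt{Unif\text{-}H})$, each option $x$ lies over one information class $I$ and consists, at each $m\in I$, of a non-empty set $x^m$ of actions.

**Definition 3.2 (Dominance).** A *state* for $\alpha$ at $m$ is the set of histories in $H_m$ compatible with a given selection of actions for all the other agents. Let $a,b$ be actions of $\alpha$ at $m$, and let $x,y$ be options of $\alpha$ over $I$.

- $a\preceq b$ iff $V(h)\le V(h')$ for every state $S$, every $h\in a\cap S$, and every $h'\in b\cap S$.
- $x\preceq_s y$ iff $a\preceq b$ for all $m\in I$, $a\in x^m$, and $b\in y^m$.

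The strict parts of these relations are $\prec$ and $\prec_s$. An action is *optimal* if it is $\prec$-maximal. An option is *s-optimal* if it is $\prec_s$-maximal.

If an action belongs to option $x$, then its epistemic cluster at $m$, in the sense of [11], is $\bigcup x^m$. So the subjectively optimal actions of [11] are exactly the actions of s-optimal options. At an index $\langle m,h\rangle$:

- $\odot_\alpha\varphi$ holds iff $\varphi$ holds throughout $\alpha$'s optimal actions at $m$;
- $\odot^{\mathcal S}_\alpha\varphi$ holds iff $\varphi$ holds throughout $\alpha$'s s-optimal options over the information class of $m$.

No other evaluation rule mentions $V$.

### 3.2 Formalization of the Question

Two value functions on the same underlying structure are *equivalent* if they yield the same optimal actions and the same s-optimal options.

**Proposition 3.3.** *Two value functions are equivalent iff they yield the same verdicts under every valuation.*

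*Proof.* By induction on formulas, equivalent functions give every formula the same truth value at every index. Conversely, take an action $a$ of $\alpha$ at $m$, and let $p$ be false exactly at the indices $\langle m,h\rangle$ with $h\in a$. At $m$, the formula $\odot_\alpha p$ holds iff $a$ is not optimal, and $\odot^{\mathcal S}_\alpha p$ holds iff the option containing $a$ is not s-optimal. So the deontic contexts determine both kinds of optimality. ∎

**Definition 3.4 (Grain, depth, width).** The *grain* $\mathrm{gr}(\mathcal F)$ is the least number of values taken by a function equivalent to $V$. A *choice moment* is a moment at which some agent has at least two actions. The *depth* of $\mathcal F$ is the largest number of choice moments on one history. The *width* of $\mathcal F$ is the largest size of an information class.

I write $G(n,d,N)$ for the supremum of the grains of frames with $n$ agents, depth at most $d$, and width at most $N$.

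**Proposition 3.5.** *On a frame of depth 1, one $\{0,1\}$-valued function reproduces the optimal actions, and another reproduces the s-optimal options.*

*Proof.* For the first function, give a history value 1 iff all agents perform optimal actions at its choice moment, if it has one. An agent's optimal actions then agree in value in every state, and they strictly dominate its other actions. For the second function, use the actions of s-optimal options in the same way. ∎

## 4 Bounds on the Grain

The answer comes in two steps. The first reduces the question to a combinatorial quantity, and the second determines how this quantity grows. Write $[N]=\{1,\dots,N\}$.

**Definition 4.1 (Labellings).** An *$r$-labelling* of a finite set $I$ assigns a function $u_C:C\to[r]$ to each non-empty $C\subseteq I$, in such a way that
$$\emptyset\ne D\subsetneq C\quad\Longrightarrow\quad u_D(i)<u_C(i)\ \text{ for some } i\in D .$$
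Let $\lambda(N)$ be the least $r$ for which $[N]$ has an $r$-labelling.

The function $\lambda$ is non-decreasing, and the constant functions $u_C=|C|$ show that $\lambda(N)\le N$. One checks that $\lambda(2)=2$ and $\lambda(3)=3$. Also $\lambda(6)=3$: along each set $C$, in increasing order, write the word of length $|C|$ from the list
$$1,\quad 22,\quad 233,\quad 3323,\quad 33332,\quad 333333 .$$

**Theorem 4.2 (Grain).** *For all $n,d\ge1$ and $N\ge2$,*
$$(2n+1)^{d-1}\,\lambda(N)\;<\;G(n,d,N)\;\le\;(2n+1)^{d-1}\,(\lambda(N)+24).$$

For the second step, recall the fast-growing hierarchy, with the conventions of [14]. Limit ordinals $\mu$, written in Cantor normal form, have the fundamental sequences
$$(\gamma+\omega^{\delta+1})[z]=\gamma+\omega^\delta\cdot(z+1),\qquad (\gamma+\omega^{\mu})[z]=\gamma+\omega^{\mu[z]} .$$
With superscripts on functions denoting iteration, put
$$F_0(z)=z+1,\qquad F_{\gamma+1}(z)=F_\gamma^{\,z+1}(z),\qquad F_\mu(z)=F_{\mu[z]}(z).$$
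The function $F_\omega$ is a version of Ackermann's function, and $F_{\omega^\omega}$ eventually dominates every multiply recursive function. Let $\eta(N)$ be the least $z$ with $F_{\omega^\omega}(z)\ge N$.

**Theorem 4.3 (Growth).** *For all $N\ge1$, $\lambda(N)\le\eta(N)+9$. For all sufficiently large $N$, $\lambda(N)\ge\eta(N)$.*

So, above a threshold on $N$ that does not depend on $n$ or $d$,
$$\eta(N)\;<\;\frac{G(n,d,N)}{(2n+1)^{d-1}}\;\le\;\eta(N)+33 .$$

**Corollary 4.4 (One round of choice).** *For $k\ge33$, every frame of depth 1 and width at most $F_{\omega^\omega}(k-33)$ has grain at most $k$, whatever its number of agents. For all sufficiently large $k$, some one-agent frame of depth 1 and width at most $F_{\omega^\omega}(k)$ has grain greater than $k$.*

The grain of a frame with natural-number values can be computed by finite search. The claim that grains are unbounded is therefore a $\Pi^0_2$ sentence of arithmetic. Recall that $\mathrm I\Sigma_2$ is Peano arithmetic with induction restricted to $\Sigma_2$ formulas.

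**Corollary 4.5 (Unprovability).** *The sentence "for every $k$ there is a one-agent frame of depth 1, with natural-number values, whose grain exceeds $k$" is true but not provable in $\mathrm I\Sigma_2$.*

*Proof.* Truth follows from Corollary 4.4. Use a standard coding, in which the code of a frame is at least its number of moments, and let $\psi(k)$ be the least code of a witness for $k$. Corollary 4.4 gives $\psi(k+33)>F_{\omega^\omega}(k)$ for all $k$. If $\mathrm I\Sigma_2$ proved the sentence, then $k\mapsto\psi(k+33)$ would be provably recursive in $\mathrm I\Sigma_2$. But every such function is eventually dominated by $F_{\omega^\omega}$ [4]. ∎

## 5 Conclusion

I have determined, up to an additive constant in the factor due to ignorance, how many values the verdicts of IEAUST can require on finite frames. With one round of choice, Proposition 3.5 shows that all of the growth comes from making one function serve both obligations.

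The dominance semantics is Horty's [7]. Its epistemic versions are due to Horty [8] and to Ramírez Abarca and Broersen [12]. Murakami [10] axiomatized the objective ought and showed that its validities are unchanged over two-valued frames. Van Berkel and Lyon [2] discuss the problems that binary utilities cause once tense operators are added. The canonical models of [12, 11] use two separate binary functions. In completeness arguments of this kind, the frame can be built to suit a formula. Here the frame is given, and all its verdicts must be preserved at once. A related question in game theory concerns the least rank of payoff matrices that rationalize observed play [1].

The proof of Theorem 4.3 draws on established techniques. It uses the bound of Schmitz and Schnoebelen [14] for Higman's lemma [6]. Its coding of ordinals by words adapts ideas from [3, 5] to a linearly ordered alphabet. Its use of Ramsey's theorem [13] to make a construction depend only on relative order is familiar from Yao [15].

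Two questions remain. I have not tried to optimize the additive constants, and the exact value of $G(1,1,N)$ is open. So is the complexity of computing the grain of a given frame.

## Appendix A Proofs of the Bounds

Actions $a,b$ are *tied* if $a\preceq b$ and $b\preceq a$. Equivalently, $V$ is constant on $(a\cup b)\cap S$ for every state $S$. An action need not be tied with itself. An option is *sure* if all its actions, at all moments, are optimal.

Since cells are non-empty, $\preceq$ and $\preceq_s$ are transitive. This gives three facts, valid for any value function.

- **(B1)** Every non-optimal action is strictly dominated by an optimal one. The same holds for options and s-optimality.
- **(B2)** If $a$ is optimal and $a\preceq b$, then $b$ is optimal and tied with $a$.
- **(B3)** Sure options are s-optimal.

When a second function $W$ is present, primes mark the orderings that it induces. Unless I say otherwise, the words "optimal", "s-optimal", "sure", and "tied" refer to $V$.

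### A.1 Lower Bound

Fix $n\ge1$ and $N\ge2$. I construct frames $\mathcal F_d$ of depth $d$ and width $N$ such that
$$\mathrm{gr}(\mathcal F_d)-1\ge(2n+1)^{d-1}\lambda(N).$$
Wherever nothing is specified for an agent at a moment, the agent has one action there, and the moment forms an information class by itself.

**The frame $\mathcal F_1$.** A root is followed by moments $m_1,\dots,m_N$. Through $m_i$ passes one history $h_{i,C}$ for each non-empty $C\subseteq[N]$. The actions of one agent $\alpha$ at $m_i$ are the singletons. Its options there are
$$x_C=\{\langle m_i,h_{i,C}\rangle: i\in[N]\}.$$
Put $V(h_{i,C})=|C|$ if $i\in C$, and $V(h_{i,C})=N+1$ otherwise.

As $N\ge2$, the action $\{h_{i,C}\}$ is optimal iff $i\notin C$. If $x_C\preceq_s x_D$, then $D\subseteq C$ and $|C|\le|D|$, so $C=D$. Hence every option is s-optimal.

Let $W$ be equivalent to $V$ and take $k$ values, which we may assume to be $1,\dots,k$. For $i\in C$ put $u_C(i)=W(h_{i,C})$. This is at most $k-1$, because $\{h_{i,C}\}$ is not optimal.

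Suppose $\emptyset\neq D\subsetneq C$. For $i\notin D$ we have $W(h_{i,C})\le W(h_{i,D})$, and the inequality is strict for $i\in C\setminus D$. Since $x_D$ does not strictly dominate $x_C$ under $W$, some $i\in D$ has $u_D(i)<u_C(i)$. So $u$ is a $(k-1)$-labelling, and $k-1\ge\lambda(N)$.

**The frame $\mathcal F_{d+1}$.** A root is followed by two moments $m,m'$. For each $t\in\{0,1,2\}^{Ags}$, attach a copy of $\mathcal F_d$ after $m$ and a terminal moment after $m'$. Each agent $\beta$ has three actions $a_0,a_1,a_2$ at $m$, and three at $m'$, determined by $t_\beta$. Its option $y_j$ consists of the two actions with $t_\beta=j$.

Move the values of the copy indexed by $t$, preserving their order, into the open interval between $\sum_\beta t_\beta$ and $\sum_\beta t_\beta+1$. Give the history through $m'$ indexed by $t$ the value $|\{\beta:t_\beta\ne2\}|$.

For each agent, $a_0\prec a_1\prec a_2$ at $m$. At $m'$, the actions of $y_0$ and $y_1$ are tied and optimal, while that of $y_2$ is not optimal. In particular, $y_0\prec_s y_1$.

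Let $W$ be equivalent to $V$. Some option strictly dominates $y_0$ under $W$. By (B2) at $m'$, it is not $y_2$. So it is $y_1$, and $a_0\preceq' a_1$. By (B1), $a_1\preceq' a_2$.

Raising one coordinate at a time from $(0,\dots,0)$ to $(2,\dots,2)$, we therefore obtain $2n+1$ copies of $\mathcal F_d$ such that every $W$-value in one copy is at most every $W$-value in the next. On each copy, $W$ is equivalent to the value function of $\mathcal F_d$, so it takes at least $\mathrm{gr}(\mathcal F_d)$ values there. Each copy shares at most its least value with the preceding ones. Thus
$$\mathrm{gr}(\mathcal F_{d+1})-1\ge(2n+1)(\mathrm{gr}(\mathcal F_d)-1).$$
This proves the lower bound in Theorem 4.2. ∎

### A.2 Upper Bound

Fix a frame with $n$ agents, depth at most $d$, and width at most $N$. Let $r=\lambda(N)$, and fix an $r$-labelling $u$ of each information class.

I will summarize each action by a rank, a label, and a colour. Ranks secure the dominations that must hold. Labels and colours prevent those that must fail: colours when the threat comes from a sure option, and labels otherwise.

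#### Ranks, labels, and colours

For an s-optimal option $x$, put $\hat x=x$. For any other option $x$, fix an s-optimal $\hat x$ with $x\prec_s\hat x$. Let $C(x)$ be the set of moments $m$ at which $x^m$ contains a non-optimal action.

Let $a\in x^m$.

- The *rank* of $a$ is 2 if $a$ is optimal. It is 1 if $a$ is not optimal but $x$ is s-optimal. Otherwise it is 0.
- The *label* $\ell(a)$ is $u_{C(x)}(m)$ if $a$ has rank 1 and $x^m$ contains no optimal action. Otherwise $\ell(a)=0$.

An agent $\alpha$ is *split* at $m$ if it has two distinct optimal actions there that are not tied. In that case, $m$ is *solo* for $\alpha$ if every other agent has just one action at $m$, and *joint* for $\alpha$ otherwise.

Given a colouring of $\alpha$'s actions by 0 and 1, two actions at $m$ *clash* if their colours differ, or if $m$ is solo for $\alpha$ and both have colour 1.

**Lemma A.1 (Colouring).** *For every agent $\alpha$ and information class $I$ of $\alpha$, the actions of $\alpha$ at the moments $m\in I$ can be coloured so that the following hold.*

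- **(C1)** *At each $m$, some optimal action has colour 0. If $\alpha$ is not split at $m$, all actions have colour 0. If $\alpha$ is split at $m$, some optimal action has colour 1. If $m$ is solo, each action of colour 1 is optimal and $V$ is not constant on it.*
- **(C2)** *If $x$ is not s-optimal, $a\in x^m$ is optimal, and $b\in\hat x^m$, then $a$ and $b$ have the same colour.*
- **(C3)** *If $x^m$ contains no optimal action, then it contains an action of colour 0.*
- **(C4)** *If $x$ is s-optimal but not sure, and $y$ is sure, then at some $m$ an action in $x^m$ clashes with an action in $y^m$.*

*Proof.* Choose an optimal action $c_m$ at each $m$. At a solo moment, choose one whose least value is as large as possible. The *default colouring* gives colour 1 to the optimal actions that are neither equal to $c_m$ nor tied with it. It gives colour 0 to all other actions.

This colouring satisfies (C1)–(C3). For the last clause of (C1), note that at a solo moment the only state is $H_m$. An optimal action $a$ of constant value then satisfies $a\preceq c_m$, so it is tied with $c_m$. For (C2), note that $a$ and $b$ are tied by (B2). The remaining clauses are immediate.

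The default colouring also has the following property.

> $(\ast)$ If $m$ is not joint, $a\neq b$ both have colour 0, and $b$ is optimal, then $a\preceq b$.

Indeed, if $a$ is optimal, then it is tied with $b$. Otherwise $a\prec c$ for some optimal $c$. If $\alpha$ is not split, then $c$ is equal to or tied with $b$. If $m$ is solo, then the choice of $c_m$ gives $a\preceq c_m$, and $c_m$ is equal to or tied with $b$.

Let $B$ be the set of sure options, and let $A$ be the set of the other s-optimal options. If either set is empty, then (C4) is vacuous. Otherwise there are two cases.

*Case 1: at some joint moment $m$, an option in $A$ has an optimal action.* At this one moment, give $a\in x^m$ colour 1 iff $a$ is optimal and $\hat x\in B$. Use the default colouring elsewhere.

Both colours occur among the optimal actions at $m$, so (C1) holds. Condition (C2) follows from (B2), and (C3) is immediate. At $m$, all actions of options in $A$ have colour 0, and all actions of options in $B$ have colour 1. This gives (C4).

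*Case 2: at joint moments, options in $A$ have only non-optimal actions.* Use the default colouring at moments that are not joint. Call $x\in A$ *plain* if all its actions at those moments have colour 0, and it has exactly one action at each joint moment.

If plain options exist, fix one, $x_0$. At each joint $m$, choose $c_m$ so that it strictly dominates the action of $x_0$. If none exist, choose these $c_m$ arbitrarily. Now colour the joint moments by default, with one change: whenever $x\in A$ has several actions at a joint moment, give exactly one of them colour 1. Conditions (C1)–(C3) still hold.

Suppose that (C4) fails for $x\in A$ and $y\in B$. At each $m$, all actions in $x^m\cup y^m$ then share a colour. At a joint moment, this forces $x^m$ to be a singleton and the colour to be 0. At the other moments, the colour is 0 by (C1) and the definition of a clash.

So $x$ is plain, $x_0$ exists, and all actions of $y$ have colour 0. By $(\ast)$ and the choice of the $c_m$, we get $x_0\preceq_s y$. As $x_0$ is s-optimal, $y\preceq_s x_0$. By (B2), $x_0$ is then sure, a contradiction. ∎

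Fix such colourings for all agents and information classes.

#### Faithful functions

A function $W$ is *faithful* at a choice moment $m$ if the following hold for every agent and all its actions $a,b$ at $m$.

- **(L1)** If $a$ has lower rank than $b$, and either $a$ has rank 0 or their colours agree, then $a\prec' b$.
- **(L2)** If $a,b$ have positive ranks and clash, then $a\not\preceq' b$.
- **(L3)** If $a,b$ have rank 1 and colour 0, and $\ell(a)>\ell(b)$, then $a\not\preceq' b$.
- **(L4)** If $a,b$ agree in rank, colour, and label, then $a\preceq' b$ iff $b\preceq' a$. If, moreover, $a$ and $b$ are tied, then both relations hold.

Faithfulness at $m$ depends only on the order that $W$ induces on $H_m$.

**Lemma A.2.** *If $W$ is faithful at all choice moments, then $W$ is equivalent to $V$.*

*Proof.* A sole action is optimal under any function, and a sole option is s-optimal under any function. If there are several options over an information class, then all its moments are choice moments. So only choice moments need attention.

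*Optimal actions agree.* A non-optimal action is strictly dominated under $W$, by (C1) and (L1). Let $a$ be optimal, and suppose $a\preceq' b$. By (L1) and (L2), $b$ has rank 2 and the colour of $a$. Both labels are 0, so $b\preceq' a$ by (L4). Hence $a$ is optimal under $W$.

*Options that are not s-optimal stay so.* Let $x$ be such an option, and take $a\in x^m$ and $b\in\hat x^m$. If $a$ is optimal, then $a\preceq' b$ by (B2), (C2), and (L4). Otherwise $a$ has rank 0 and $b$ has positive rank, so $a\prec' b$. By (B3), the second case occurs somewhere. Hence $x\prec'_s\hat x$.

*Options that are s-optimal stay so.* Suppose that $x$ is s-optimal and $x\prec'_s y$. By the previous paragraph, we may replace $y$ by $\hat y$ and assume that $y$ is s-optimal. All actions of $x$ and $y$ then have positive rank. By (B3) applied to $W$, $x$ is not sure. By (C4) and (L2), $y$ is not sure either. So $C(y)\neq\emptyset$.

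Take $m\in C(y)$ and a non-optimal $b\in y^m$. By (B2) applied to $W$, no action in $x^m$ is optimal. By (C3), some $a\in x^m$ has colour 0. By (L2), all actions in $y^m$ then have colour 0, and hence so do all actions in $x^m$. Now (L3) gives
$$\ell(b)\ge\ell(a)=u_{C(x)}(m)\ge1 .$$
Thus $y^m$ contains no optimal action, and $u_{C(y)}(m)\ge u_{C(x)}(m)$.

This holds for every $m\in C(y)$. So $C(y)\subseteq C(x)$, and Definition 4.1 forces $C(y)=C(x)$. It follows that $b\preceq' a$ for all $m$, all $a\in x^m$, and all $b\in y^m$: use (L4) if $m\in C(x)$, and (B2) applied to $W$ otherwise. Hence $y\preceq'_s x$, a contradiction. ∎

**Lemma A.3.** *If $W$ is faithful at a choice moment $m$, then $W$ is constant on $H_m$ iff $V$ is.*

*Proof.* Suppose that $V$ is constant on $H_m$. Then all actions have rank 2, colour 0, and label 0. By (L4), any two actions of an agent are tied under $W$. So $W$ is constant on each cell, and changing one agent's action does not change its value. Hence $W$ is constant on $H_m$.

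Suppose that $W$ is constant on $H_m$. By (C1), (L1), and (L2), all actions are optimal and no agent is split. So any two distinct actions of an agent are tied. Some agent has at least two actions, so $V$ is constant on each cell. As before, $V$ is then constant on $H_m$. ∎

#### Values at one moment

Fix a choice moment $m$ and an integer $K\ge r+8$. For a profile $s$, let $\rho(s)\in\{0,\dots,2n\}$ be the sum of the ranks of its actions. Define an offset $e(s)$ as follows.

- $e(s)=3$ if no split agent plays rank 0 and nobody plays colour 1.
- $e(s)=6$ if no split agent plays rank 0, exactly one agent plays colour 1, and all agents that are not split play rank 2.
- $e(s)=0$ otherwise.

The *window* of $s$ is the integer interval
$$J(s)=[\,\rho(s)K+e(s),\ (\rho(s)+1)K+e(s)\,].$$
There is one exception. If $m$ is solo for an agent who plays colour 1 in $s$, then the cell of $s$ is called *wide*, and its window is $[(2n-1)K,\ (2n+1)K+6]$.

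The *mark* of $s$ is $\rho(s)K+e(s)+f(s)$, where $f(s)$ is given by the first applicable clause:

1. $f(s)=1+\ell(a)$ if everybody plays colour 0, one agent plays an action $a$ of rank 1, and all the others play rank 2;
2. $f(s)=K-1$ if some split agent plays a non-optimal action;
3. $f(s)=1$ otherwise.

Every mark lies strictly inside its window, and all windows lie in $[0,(2n+1)K+6]$.

A function $W:H_m\to\mathbb Z$ *fills* a cell if its least and greatest values on the cell are the endpoints of the window. It *fits* if:

- on each cell that it does not fill, it is constantly the mark;
- it fills all wide cells;
- it fills no cell on which $V$ is constant.

The last two requirements are compatible, by (C1).

**Lemma A.4.** *Every function $W$ that fits is faithful at $m$. If $W$ fills only the wide cells, then $\max(W,(2n-2)K)$ is also faithful at $m$, and it takes at most $r+22$ values.*

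*Proof.* Fix an agent $\alpha$ and actions $a,b$ of $\alpha$. Identify a state $S$ with the other agents' actions. Write $\mathrm{lo}(a,S)$ and $\mathrm{hi}(a,S)$ for the least and greatest values of $W$ on $a\cap S$. Thus $a\not\preceq' b$ iff $\mathrm{hi}(a,S)>\mathrm{lo}(b,S)$ for some $S$. By (C1), there is a state $S_0$ in which all the other agents play rank 2 and colour 0.

*(L1).* For every $S$ we have $\rho(a,S)<\rho(b,S)$. We also have $e(a,S)\le e(b,S)$:

- If $\alpha$ is split and $a$ has rank 0, then $e(a,S)=0$.
- If $\alpha$ is split and $a$ has rank 1, then the two offsets agree.
- If $\alpha$ is not split, then $e(a,S)\ne6$, and $e(a,S)=3$ implies $e(b,S)=3$.

So $J(a,S)$ ends no later than $J(b,S)$ begins. This also holds if $b$ is wide, for then $a$ has rank 0 and its window ends at $(2n-1)K$. Hence $a\preceq' b$. Since marks are interior, $\mathrm{hi}(b,S_0)>\mathrm{lo}(a,S_0)$, so $b\not\preceq' a$.

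*(L2), solo moments.* At least one of $a,b$ is wide. The other is wide too, or its window lies in $[(2n-1)K+3,\ (2n+1)K+3]$. In each case, $\mathrm{hi}(a,S_0)>\mathrm{lo}(b,S_0)$.

*(L2), joint moments.* First let $a$ have colour 1 and $b$ colour 0. Then $e(a,S_0)=6$ and $e(b,S_0)=3$. If $a$ has rank 1, then $f(a,S_0)=K-1$. If $b$ has rank 2, then $f(b,S_0)=1$. For all combinations of positive ranks, therefore,
$$\mathrm{hi}(a,S_0)\ge2nK+5>2nK+4\ge\mathrm{lo}(b,S_0).$$

Now let $a$ have colour 0 and $b$ colour 1. I claim that some agent $\beta\neq\alpha$ is split or has a non-optimal action. Otherwise, any two distinct actions of any other agent are tied. Since $m$ is joint, $V$ is then constant on each cell and depends only on $\alpha$'s action. All optimal actions of $\alpha$ are therefore tied, although $\alpha$ is split. This proves the claim.

Obtain $S_1$ from $S_0$ by changing $\beta$'s action. If $\beta$ is split, use an optimal action of colour 1. If not, use a non-optimal action. In either case, $e(a,S_1)\ge3$ and $e(b,S_1)=0$. If $a$ has rank 1, then $f(a,S_1)=K-1$. If $b$ has rank 2, then $f(b,S_1)=1$. Let $j\ge2n-2$ be 2 plus the sum of the ranks in $S_1$. Then
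$$\mathrm{hi}(a,S_1)\ge jK+2>jK+1\ge\mathrm{lo}(b,S_1).$$

*(L3).* The profiles $(a,S_0)$ and $(b,S_0)$ have the same window, and the first has the larger mark. Whether or not their cells are filled, $\mathrm{hi}(a,S_0)>\mathrm{lo}(b,S_0)$.

*(L4).* For each $S$, the profiles $(a,S)$ and $(b,S)$ have the same window and the same mark. If any of their cells is filled, then both $a\preceq' b$ and $b\preceq' a$ fail, because marks are interior. If none is filled, then both hold. When $a$ and $b$ are tied, none is filled.

*Truncation.* Suppose that only wide cells are filled, and replace $W$ by $\max(W,(2n-2)K)$. All weak inequalities survive. In each strict inequality used for (L1)–(L3), the larger value exceeds $(2n-2)K$, so these survive too. For (L4), two distinct actions that agree in rank, colour, and label are either both wide, and hence unchanged, or tied under $W$. So the truncated function is faithful.

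It remains to count its values. Clause 1 yields at most $r+1$ marks. Every other mark has the form $jK+e\pm1$, with $j\le2n$ and $e\in\{0,3,6\}$. Such a mark exceeds $(2n-2)K$ only if $j\ge 2n-2$, which leaves at most 18 of them. Adding the value $(2n-2)K$ and the two endpoints of the wide window gives at most $r+22$ values. ∎

#### Values on the whole tree

The *height* of a choice moment $m$ is the largest number of choice moments, from $m$ onwards, on a history through $m$. Put
$$K_1=r+21,\qquad K_{t+1}=(2n+1)K_t+6 .$$

**Lemma A.5.** *For each choice moment $m$ of height at most $t$, there is a function $W_m:H_m\to\{0,\dots,K_t\}$ that is faithful at $m$ and at all later choice moments.*

*Proof.* For $t=1$, take the truncated function of Lemma A.4 and renumber its values in order.

For the step from $t$ to $t+1$, use windows and marks with $K=K_t$. Let $X$ be a cell at $m$. By $(\mathtt{NC})$, $X$ is partitioned into *pieces* of two kinds:

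- the sets $H_{m'}\subseteq X$, where $m'$ is an earliest choice moment after $m$;
- single histories that meet no choice moment after $m$.

A piece of the first kind carries the function $W_{m'}$ given by the induction hypothesis. Give each piece of the second kind a constant function. By Lemma A.3, the function on a piece is constant iff $V$ is constant on that piece.

If $V$ is constant on $X$, give all of $X$ its mark. Otherwise, move the values of each piece into the window of $X$ by a strictly increasing map. This is possible because the window contains at least $K_t+1$ integers.

In the latter case, the maps can be chosen so that $X$ is filled. If some piece carries a non-constant function, send its extreme values to the two endpoints. If none does, then there are at least two pieces, and we send one to each endpoint.

The resulting function fits, so it is faithful at $m$. It preserves the order on every piece, so it is faithful at all later choice moments. ∎

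Finally, combine the functions $W_m$ for the earliest choice moments $m$ of the frame. Their domains are disjoint. Give value 0 to any remaining history. By Lemma A.2, the result is equivalent to $V$, and it takes at most $K_d+1$ values. Since $K_{t+1}+3\le(2n+1)(K_t+3)$, we have
$$K_d+1\le(2n+1)^{d-1}(r+24).$$
This completes the proof of Theorem 4.2. ∎

### A.3 Growth of the Labelling Number

For words over a linearly ordered alphabet, write $v\trianglelefteq w$ if $w$ has a subsequence of length $|v|$ that is letter by letter at least $v$. A sequence of words is *bad* if there are no $i<j$ with $w_i\trianglelefteq w_j$.

**Lemma A.6.** *If there is a bad sequence $w_1,\dots,w_N$ over $q$ letters with $|w_i|\le i$ for all $i$, then $\lambda(N)\le q+1$.*

*Proof.* Pad each $w_i$ to length $i$ with a new least letter. The sequence stays bad, because an old letter cannot be matched with the new one. Number the letters $1,\dots,q+1$ in reverse order. Define $u_C$ by writing $w_{|C|}$ along $C$ in increasing order. If $\emptyset\ne D\subsetneq C$ and $u_D\ge u_C$ throughout $D$, then $w_{|D|}\trianglelefteq w_{|C|}$, which is impossible. ∎

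**Proposition A.7.** *For all $z$, $\lambda(F_{\omega^\omega}(z))\le z+9$.*

*Proof.* *Coding ordinals.* Give the letter $0$ weight $0$, and give the letter $k+1$ weight $\omega^k$. For a word $w$, let $\sigma_i$ be the ordinal sum of the weights of its first $i$ letters. Let $o(w)$ be the natural sum of the ordinals $\omega^{\sigma_i}$ for $1\le i\le|w|$. Ordinal addition is weakly monotone in both arguments, so $v\trianglelefteq w$ implies $o(v)\le o(w)$.

For $\gamma<\omega^{\omega^\omega}$, let $c_\delta$ be the coefficient of $\omega^\delta$ in its Cantor normal form. Write each exponent of $\gamma$ as a non-increasing sum of powers $\omega^k$. Let $T(\gamma)$ be the set of all non-empty initial sums of these exponents. List it as $\delta_1<\dots<\delta_p$, and put $\delta_0=0$.

Let $\omega^{k_j}$ be the last summand of $\delta_j$, and let $\xi$ be the sum of the preceding summands. Then $\xi\in T(\gamma)\cup\{0\}$, so $\xi\le\delta_{j-1}<\xi+\omega^{k_j}$. Consequently $\delta_{j-1}+\omega^{k_j}=\delta_j$. Define
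$$\mathrm{code}(\gamma)=0^{c_{\delta_0}}\,(k_1+1)\,0^{c_{\delta_1}}\cdots(k_p+1)\,0^{c_{\delta_p}} .$$
Its length is $|T(\gamma)|+\sum_\delta c_\delta$. The coefficient of $\omega^\delta$ in $o(\mathrm{code}(\gamma))$ is $c_\delta+1$ if $\delta\in T(\gamma)$, and $c_\delta$ otherwise.

Let $\gamma<\gamma'$, and let $\delta$ be the largest exponent at which their coefficients differ. The sets $T(\gamma)$ and $T(\gamma')$ agree above $\delta$. Moreover, $\delta\in T(\gamma')$ unless $\delta=0$, in which case $\delta$ lies in neither set. Hence $o(\mathrm{code}(\gamma))<o(\mathrm{code}(\gamma'))$. The codes of a strictly decreasing sequence of ordinals therefore form a bad sequence.

*A long descent.* Start from the pair $(\omega^{\omega^{z+1}},z)$ and apply the rules
$$(\gamma+1,t)\mapsto(\gamma,t+1),\qquad(\mu,t)\mapsto(\mu[t],t)\quad\text{for limit }\mu .$$
This is the Hardy computation. Started at $(\omega^\delta,z)$, it ends at $(0,F_\delta(z))$ [14, Lemma 5.1(3)]. Since $F_{\omega^{z+1}}(z)=F_{\omega^\omega}(z)$, we obtain ordinals $\gamma_0>\dots>\gamma_L=0$ with $L\ge F_{\omega^\omega}(z)-z$. Their codes use only the letters $0,\dots,z+2$.

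After $i$ steps, the counter $t$ is at most $z+i$. A successor step shortens the code. A limit step on a last term $\omega^{\delta+1}$ adds $t$ to the sum of the coefficients and adds nothing to $T$. Any other limit step leaves that sum unchanged and adds at most $t+1$ elements to $T$. As $|\mathrm{code}(\gamma_0)|=2$, it follows that
$$|\mathrm{code}(\gamma_i)|\le2+i(z+i).$$

*Slowing down.* Add a letter $\#$ above $z+2$, and four further letters above $\#$. Begin a sequence with those four letters, as one-letter words in decreasing order. Continue with blocks $0,\dots,L$. Block $i$ lists the words
$$\mathrm{code}(\gamma_i)\,\#\,v,$$
where $v$ runs through $\{0,\dots,z+2\}^{i+2}$ in decreasing lexicographic order.

This sequence is bad. None of the first four words embeds in a later word. An embedding between two of the other words must match $\#$ with $\#$. The codes exclude this between different blocks, and the lexicographic order excludes it within a block.

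Words in block $i$ have length at most $5+i(z+i+1)$. Block 0 starts at position 5. For $i\ge1$, block $i$ starts no earlier than position $5+(z+3)^{i+1}$, and
$$i(z+i+1)\le i^2(z+3)\le(z+3)^{i+1}.$$
So no word is longer than its position. The sequence uses $z+8$ letters and has at least $L+(z+3)^2\ge F_{\omega^\omega}(z)$ terms. Lemma A.6 now gives the result. ∎

For the converse bound, I use the following instance of a theorem of Schmitz and Schnoebelen [14, inequality (37) and Lemma 5.1]. Let $g_\gamma$ be defined by the same recursion as $F_\gamma$, but starting from $g_0(z)=z(z+1)$.

> Let $r\ge2$. Suppose that $w_1,\dots,w_t$ are words over $r$ letters, that $|w_i|\le i$ for all $i$, and that no word is a subsequence of a later one. Then $t\le g_{\omega^{r-1}}(2r-2)$.

Each $F_\gamma$ is strictly increasing and satisfies $F_\gamma(z)>z$. I also use a standard comparison.

> $(\dagger)$ If $\gamma<\gamma'\le\omega^\omega$, and all exponents and coefficients of $\gamma$ are at most $z$, then $F_\gamma(z)\le F_{\gamma'}(z)$.

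It follows by induction on $\gamma'$, since for such $\gamma$ and any limit $\mu\le\omega^\omega$, the inequality $\gamma<\mu$ implies $\gamma<\mu[z]$.

**Proposition A.8.** *For all sufficiently large $r$, if $[N]$ has an $r$-labelling, then $N<F_{\omega^\omega}(r)$.*

*Proof.* Let $r\ge2$, and put $\delta=\omega^{r-1}$ and $\gamma=\delta\cdot2$. We have $g_0\le F_\delta$. This is immediate for $z\le1$, and for $z\ge2$ it follows from $z(z+1)\le F_2(z)$ and $(\dagger)$.

For limit $\mu\le\delta$ we have $(\delta+\mu)[z]=\delta+\mu[z]$. Induction on $\xi\le\delta$ therefore gives $g_\xi\le F_{\delta+\xi}$. So the sequences in the quoted bound have length at most $y:=F_\gamma(2r)$.

Given an $r$-labelling of $[N]$, colour each non-empty $C\subseteq[N]$ by the word obtained by reading $u_C$ in increasing order. Apply the finite Ramsey theorem once for each size up to $t$. Its usual bounds yield a primitive recursive function $R$ with the following property. If $N\ge R(r,t)$, then there is a $t$-element set $Z$ such that, for each $i\in[t]$, all $i$-element subsets of $Z$ carry the same word $w_i$.

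Suppose that $w_i$ were a subsequence of $w_j$ for some $i<j$. Take a $j$-element set $C\subseteq Z$, and let $D$ consist of the elements at the positions of that subsequence. Then $u_D$ is the restriction of $u_C$ to $D$, contrary to Definition 4.1. So $t\le y$, and consequently $N<R(r,y+1)$.

Every primitive recursive function is eventually dominated by some $F_k$ with $k$ finite. As $y\ge r$, there is thus a fixed $k$ such that $R(r,y+1)\le F_k(y)$ for all large $r$. Using $(\dagger)$ and $2r\le F_\gamma(r)$, we obtain, for all large $r$,
$$N<F_k(y)\le F_\gamma(y)\le F_\gamma^{\,3}(r)\le F_{\gamma+1}(r)\le F_{\omega^\omega}(r).\qquad∎$$

Proposition A.7 and the monotonicity of $\lambda$ give $\lambda(N)\le\eta(N)+9$. Proposition A.8 shows that $\lambda$ is unbounded. For large $N$, we may therefore apply it with $r=\lambda(N)$, which gives $\eta(N)\le\lambda(N)$. This proves Theorem 4.3. ∎
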